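# The Price of Keeping a Portfolio Variance Bound in Estimation of Large Normal Covariance Matrices with Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much return must be given up if Markowitz portfolios computed from an estimated covariance matrix are to respect their variance bound. The observations are normal, a fixed number of factors is observed, the ratio of dimension to sample size tends to $c\in(0,\infty)$, and the covariance estimator does not use the forecast of expected returns. We call the estimator safe if, for each forecast, the actual variance asymptotically does not exceed the bound. The plug-in weighted estimators of Ikeda and Kubokawa (2015) are not safe, even in the strict factor model. We determine exactly which pairs of return efficiencies, one idiosyncratic and one for the factors, a safe estimator can guarantee uniformly over strict factor models. The impossibility result requires safety only in models with dense loadings and at most one weak omitted factor. It is matched by explicit estimators that are safe for all covariance matrices. The best idiosyncratic efficiency, measured in squared return, is $1/(1+c)$ for $c\le 3-2\sqrt2$ and for $c\ge1$, and follows two other explicit formulas in between.

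*Key words and phrases:* Contiguity, covariance matrix, factor model, high dimension, lower bound, normal distribution, portfolio management, shrinkage estimator.

## 1 Introduction

An estimated covariance matrix is often used to keep the risk of a portfolio below a prescribed level. One matrix typically serves many investors, each with a different forecast of expected returns. Optimization favors the directions in which risk has been underestimated, so an accurate estimate can still produce portfolios that break the limit.

For the sample covariance matrix this effect is well understood. If the dimension $p$ and the sample size $n$ satisfy $p/n\to c<1$, multiplying the matrix by $(1-c)^{-2}$ restores the variance bound and leaves a fraction $1-c$ of the optimal squared return. See Pafka and Kondor (2003), Shepard (2009) and El Karoui (2013). Factor models are meant to reduce this loss, as in Fan, Fan and Lv (2008) and Fan, Liao and Mincheva (2011). Ikeda and Kubokawa (2015) proposed doubly weighted estimators, which shrink the residual part and the factor part separately. They concluded from simulations that these estimators preserve the variance bound robustly.

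Two obstacles are known: errors in the loadings, and risk in the direction of the forecast that the factors miss. They are discussed by Lee and Stefek (2008), Shepard (2009) and Saxena and Stubbs (2013), whose remedies for them depend on the forecast or on the portfolio. The eigenvector corrections of Goldberg, Papanicolaou and Shkolnik (2022) and Gurdogan and Shkolnik (2024) likewise use the vector that defines the optimization problem. Among methods that do not use this vector, Menchero, Wang and Orr (2012) adjust eigenvalues by simulation. Ledoit and Wolf (2017) optimize eigenvalue shrinkage for a randomly oriented forecast, and Donoho and Ghorbani (2018) optimize it for the worst-case Sharpe ratio in a spiked model. These last two criteria are unaffected by the scale of the estimator and do not enforce a variance bound. To our knowledge, the best return compatible with such a bound has not been determined.

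To state the problem, let $(y_i,x_i)$, $i=1,\dots,N$, be independent and identically distributed normal vectors, where $y_i$ contains $p$ returns and $x_i$ contains $q$ factors. Their covariance matrix $\Sigma$ is positive definite with blocks $\Sigma_{jk}$. Put $n=N-1$ and
$$
B=\Sigma_{12}\Sigma_{22}^{-1/2},\qquad \Psi=\Sigma_{11.2},\qquad\text{so that}\qquad \Sigma_{11}=BB^T+\Psi .
$$
The factor model is strict if $\Psi$ is diagonal. For a positive definite estimator $\delta$ of $\Sigma_{11}$ and a forecast $\mu\ne0$, define
$$
Q=\mu^T\delta^{-1}\mu,\qquad W=\mu^T\delta^{-1}\Sigma_{11}\delta^{-1}\mu. \tag{1.1}
$$
The portfolio maximizing $w^T\mu$ subject to $w^T\delta w\le\sigma_0^2$ is $\sigma_0\delta^{-1}\mu/\sqrt Q$. Its expected return under the forecast is $\sigma_0\sqrt Q$, and its actual variance is $\sigma_0^2W/Q$. We ask how large $Q$ can be if $W\le Q$ must hold asymptotically.

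We give a sharp answer for fixed $q\ge1$ and $p/n\to c\in(0,\infty)$, among all estimators that do not use $\mu$. The return is evaluated on strict factor models, or on a larger class in which $\Psi$ can be estimated consistently from a vanishing fraction of the sample. The variance bound is required outside this class as well, since the strict model is only suspected. Each obstacle above yields an inequality that every estimator must obey, and together the two inequalities are sufficient. The impossibility result already holds within the moment conditions of Ikeda and Kubokawa (2015). It therefore limits what better weights, thresholding or nonlinear shrinkage can achieve in their setting.

Section 2 gives the definitions, shows that the plug-in weighted estimators break the bound, and states the impossibility result. Section 3 constructs estimators that attain it. Section 4 evaluates the optimal efficiencies, and Section 5 contains concluding remarks. Proofs are in the Appendix.

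## 2 Safe Estimators and Limits on the Return

### 2.1 Safe estimators

We assume the following throughout.

**(B1)** The observations are normal, $q\ge1$ is fixed, and $p/n\to c\in(0,\infty)$.

**(B2)** An estimator is a measurable function of the centered observations with positive definite values. It does not depend on $\mu$.

By the Helmert transformation, an estimator is a function of $n$ independent $\mathcal N_{p+q}(0,\Sigma)$ vectors, which we call the contrasts. No equivariance is assumed. We write $\|\cdot\|$ for the operator norm, $\tau(A)=p^{-1}\operatorname{tr}A$, $\kappa=\sqrt c$ and $x_+=(1+\kappa)^2$. Classes of covariance matrices depend on $n$.

**Definition 2.1.** An estimator is *safe* on a class $\mathcal C$ if, for every $\epsilon>0$,
$$
\sup_{\Sigma\in\mathcal C}\sup_{\mu\ne0}P\{W>(1+\epsilon)Q\}\to0. \tag{2.1}
$$
It *guarantees* $(a,b)\in(0,1]^2$ on a class $\mathcal T$ if, for every $\epsilon>0$,
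$$
\sup_{\Sigma\in\mathcal T}\sup_{\mu\ne0}P\{Q<(1-\epsilon)\,\mu^T(a^{-1}\Psi+b^{-1}BB^T)^{-1}\mu\}\to0. \tag{2.2}
$$

Thus $a$ is the efficiency for idiosyncratic forecasts and $b$ is the efficiency for factor premia. Guaranteeing $(e,e)$ means that each investor asymptotically earns at least $\sqrt e$ times the return available when $\Sigma_{11}$ is known.

Our negative results use only two small classes. Let $\mathcal B$ be the set of $p\times q$ matrices with
$$
\tfrac12I\le p^{-1}B^TB\le2I,\qquad p^{-1}\sum_{j,l}B_{jl}^8\le106q .
$$
A matrix of independent standard normal entries belongs to $\mathcal B$ with probability tending to one. Define
$$
\begin{aligned}
\mathcal T_0&=\{\Sigma:\ \Sigma_{22}=I,\ B\in\mathcal B,\ \Psi=I\},\\
\mathcal C_0&=\{\Sigma:\ \Sigma_{22}=I,\ B\in\mathcal B,\ \Psi=I+\theta vv^T,\ |v|=1,\ 0\le\theta<\kappa\}.
\end{aligned}
$$
Since $\|\Psi\|$ and the eighth moments of the loadings are bounded, both classes satisfy conditions (A2), (A3), (A5) and (A6) of Ikeda and Kubokawa (2015).

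Let $\widehat L=\widehat\Sigma_{12}\widehat\Sigma_{22}^{-1}\widehat\Sigma_{21}$, where hats denote sample covariance matrices. The doubly weighted estimators are
$$
\widehat\Sigma(\gamma,\beta)=\gamma\widehat\Sigma_{11.2}+(1-\gamma)\Lambda(\widehat\Sigma_{11.2})+\beta\widehat L+(1-\beta)\Lambda(\widehat L),
$$
where $\Lambda(A)$ is $\tau(A)I$ or $\operatorname{diag}A$. The singly weighted estimators have $\beta=1$.

**Proposition 2.1.** *Assume (B1). Take any sequence in $\mathcal T_0$ and any forecasts $\mu=B\lambda_0$ with $\lambda_0\neq0$. If $\delta=\widehat\Psi+\hat\beta\widehat L$ with $\|\widehat\Psi-I\|\to0$ and $\hat\beta\to1$ in probability, then*
$$
\frac WQ\to1+c+\frac c{1+c}\quad\text{in probability.}
$$
*This applies to the singly and doubly weighted plug-in estimators of Ikeda and Kubokawa (2015), with either choice of $\Lambda$.*

At $p=n$, the actual variance is therefore asymptotically $2.5$ times the bound, although the strict factor model is true and the forecast obeys factor pricing.

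### 2.2 A bound for all estimators

For $0\le r<1$, write $s=\sqrt{1-r^2}$ and define
$$
k_r=\min\Big\{\frac{\kappa s}{1+\kappa r},\ \tan\frac{\arccos r}4\Big\},\qquad
\rho_r=r+\frac{2sk_r}{1-k_r^2},\qquad
h(r)=\frac1{(1+\kappa\rho_r)(1-k_r^2)}. \tag{2.3}
$$
Since $\tan(\frac12\arccos r)=(1-r)/s$, we have $r<\rho_r\le1$, with $\rho_r=1$ when the second term attains the minimum. For $\omega\ge0$, let
$$
\Gamma(\omega)=\inf_{0\le r<1}\{h(r)+\omega r/s\}.
$$
This function is nondecreasing and upper semicontinuous. Also $\Gamma(0)=1/(1+\kappa)$, because $h(r)\ge1/(1+\kappa)$ with equality in the limit $r\to1$. Given $b$, put
$$
\bar b=\max\Big\{b,\ \frac12,\ \frac c{1+c}\Big\},\qquad T=\frac{\bar b(1-\bar b)}c,
$$
and define
$$
\mathcal F_c=\Big\{(a,b)\in(0,1]^2:\ a^2\le T,\quad a\le\Gamma\big(\sqrt{T-a^2}\big)\Big\}. \tag{2.4}
$$

**Theorem 2.1.** *Assume (B1) and (B2). If an estimator is safe on $\mathcal C_0$ and guarantees $(a,b)$ on $\mathcal T_0$, then $(a,b)\in\mathcal F_c$.*

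The two inequalities in (2.4) have different sources. The guarantee forces the eigenvalues of $\delta^{-1}$, suitably truncated, to have mean at least $a$. Uncertainty about the loadings forces their mean square to be at most $T$. This leaves a standard deviation of at most $\sqrt{T-a^2}$ with which to hedge an omitted factor that is too weak to be detected consistently. The function $\Gamma$ measures the value of that hedge.

For $c\ge1$ the second inequality is redundant, since then $\sqrt T\le1/(1+c)\le\Gamma(0)$.

## 3 Construction of Optimal Estimators

We attain every point of $\mathcal F_c$ on any class $\mathcal T$ with the following property.

**(B3)** There is a positive definite statistic $\widetilde\Psi$, based on the first $n_0=o(n)$ contrasts, such that $\|\widetilde\Psi^{-1/2}\Psi\widetilde\Psi^{-1/2}-I\|\to0$ in probability, uniformly on $\mathcal T$.

The class of all strict factor models satisfies (B3), with no condition on the loadings. One takes $n_0=\lceil\sqrt n\rceil$ and the diagonal matrix of residual sample variances.

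Condition (B3) also holds if the eigenvalues of $\Psi$ lie in a fixed compact subset of $(0,\infty)$ and each row has at most $m_p$ nonzero entries, where $m_p^2\log p=o(n)$. Thresholding then has operator norm error $O_p(m_p\sqrt{\log p/n_0})$ (Bickel and Levina, 2008), and one takes $m_p^2\log p\ll n_0\ll n$.

We first define the shrinkage function. For $0\le r<1$, let
$$
\phi_r(x)=\frac{x-1-\kappa r}{(1+\kappa r)(\kappa+r)-rx},\qquad f_r(x)=a_r-s\,\omega_r\,\phi_r(\min\{x,x_+\}), \tag{3.1}
$$
where
$$
a_r=\frac{1+sk_r\rho_r}{(1+\kappa\rho_r)(1+k_r^2)},\qquad
\omega_r=\frac{k_r(1-r\rho_r)}{(1+\kappa\rho_r)(1+k_r^2)} .
$$
Given $(a,b)\in\mathcal F_c$, choose $f$ as follows.

1. If $a\le1/(1+\kappa)$, take $f\equiv a$.
2. Otherwise, necessarily $c<1$ and $\omega=\sqrt{T-a^2}>0$. If $\omega\ge\omega_0$, take $r=0$. If not, take $r$ with $\omega_r=\omega$, which exists because $\omega_r$ is continuous and tends to zero as $r\to1$. Put $f=(a/a_r)f_r$.

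Let $V_{jk}$ be the matrices of sums of squares and products of the remaining $n_1=n-n_0$ contrasts, and let $V_{11.2}=V_{11}-V_{12}V_{22}^{-1}V_{21}$. In this section we use
$$
\widehat L=\frac{V_{12}V_{22}^{-1}V_{21}}{n_1},\qquad
S=\frac{\widetilde\Psi^{-1/2}V_{11.2}\widetilde\Psi^{-1/2}}{n_1-q},
$$
$$
\Delta=|\tau(S)-1|+|\tau(S^2)-1-c|+(\|S\|-x_+)_+ .
$$
For a normalized Wishart matrix with identity covariance, the empirical spectral distribution tends to the Marchenko–Pastur law and the norm tends to $x_+$ (Geman, 1980). Hence (B3) gives $\Delta\to0$ in probability, uniformly on $\mathcal T$. Choose $\epsilon_n\to0$ such that $\sup_{\mathcal T}P(\Delta>\epsilon_n)\to0$, and define
$$
\delta^*=\begin{cases}
\widetilde\Psi^{1/2}f(S)^{-1}\widetilde\Psi^{1/2}+(\bar b-ca+n^{-1})^{-1}\widehat L,&\Delta\le\epsilon_n,\\[2pt]
2(1+c)\|S\|\widetilde\Psi+3\widehat L,&\Delta>\epsilon_n.
\end{cases} \tag{3.2}
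$$
The weight of $\widehat L$ is positive, since $ca\le\{c\bar b(1-\bar b)\}^{1/2}\le\bar b$.

**Theorem 3.1.** *Assume (B1) and (B3), and let $(a,b)\in\mathcal F_c$. Then $\delta^*$ is safe on the class of all positive definite $\Sigma$ and guarantees $(a,b)$ on $\mathcal T$.*

**Corollary 3.1.** *Assume (B1)–(B3), with $\mathcal T\supset\mathcal T_0$ and $\mathcal C\supset\mathcal C_0$. An estimator that is safe on $\mathcal C$ and guarantees $(a,b)$ on $\mathcal T$ exists if and only if $(a,b)\in\mathcal F_c$.*

In terms of the guarantee on $\mathcal T$, protection against all covariance matrices thus costs no more than protection against one weak omitted factor.

Like the doubly weighted estimators, $\delta^*$ treats the residual and factor parts separately. However, its weight on $\widehat L$ exceeds one for large $n$. The second line of (3.2) may be replaced by any estimator that is safe for all $\Sigma$, such as $(1-c)^{-2}\widehat\Sigma_{11}$ when $c<1$.

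## 4 Applications to Portfolio Management

Let $a^*(c)$ be the supremum of $a$ over $(a,b)\in\mathcal F_c$. Let $e^*(c)$ be the supremum of $e$ over $(e,e)\in\mathcal F_c$. In the setting of Corollary 3.1, these are the best idiosyncratic efficiency and the best efficiency common to all forecasts. Put
$$
c_1=3-2\sqrt2\approx0.172,\qquad c_2=\Big(\sqrt{7/2+2\sqrt2}-1\Big)^{-2}\approx0.435 .
$$

**Theorem 4.1.** *We have*
$$
a^*(c)=\begin{cases}
\dfrac1{1+c},&0<c\le c_1,\\[8pt]
\dfrac{1+\sqrt2}{2(1+\sqrt c)},&c_1\le c\le c_2,\\[8pt]
\dfrac{1+3\xi-2\xi^3}{2(1+\sqrt c)},&c_2\le c<1,\\[8pt]
\dfrac1{1+c},&c\ge1,
\end{cases}
$$
*where $\xi$ is the unique solution in $[1/\sqrt2,1)$ of $(1+\xi)\sqrt{5-4\xi}=1+1/\sqrt c$. Moreover, $e^*(c)=1/(1+c)$ for $c\ge1$, and*
$$
1-c<\frac1{1+c+c^2}\le e^*(c)<\frac1{1+c}\qquad\text{for }c<1 .
$$

For $c\le c_2$, the value $a^*(c)$ is attained by $f_0$, which is affine on $[0,x_+]$. For example, if $c\le c_1$, then on this interval
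$$
f_0(x)=\frac1{1+c}-\frac{1-c}{(1+c)^2}(x-1).
$$
In this range linear shrinkage is optimal, when applied to the residual precision matrix.

Table 1 evaluates the limiting formulas. The factors give a substantial gain over the rescaled sample covariance matrix. For $c<1$ there is a further gain from using the residual sample correlations, even though their population values are zero on $\mathcal T_0$.

**Table 1: Limiting Efficiencies of Safe Estimators under the Strict Factor Model**

| $c$ | 0.25 | 0.5 | 0.75 | 1 | 2 |
|---|---|---|---|---|---|
| $(1-c)^{-2}\widehat\Sigma_{11}$ | 0.750 | 0.500 | 0.250 | NA | NA |
| $\delta^*$ with constant $f$ | 0.667 | 0.586 | 0.536 | 0.500 | 0.333 |
| $e^*(c)$ | 0.794 | 0.665 | 0.571 | 0.500 | 0.333 |
| $a^*(c)$ | 0.805 | 0.696 | 0.577 | 0.500 | 0.333 |

Ikeda and Kubokawa (2015) also allow an estimated mean and impose the budget constraint $w^T\mathbf 1\le1$. Neither feature weakens requirement (2.1).

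- The sample mean $\bar y$ is independent of $\delta$, so a safe estimator keeps the bound for $\mu=\bar y$. Conversely, $W/Q$ is continuous and scale invariant in $\mu$. Taking $E[y_i]=t\mu$ with $t\to\infty$ shows that keeping the bound for $\bar y$, uniformly in the mean, implies (2.1).
- The forecasts $\mu$ and $-\mu$ have the same $Q$ and $W$, and the budget constraint is slack for at least one of them. Keeping the bound in the constrained problem therefore also implies (2.1).

## 5 Concluding Remarks

For normal observations with a fixed number of observed factors and $p/n\to c\in(0,\infty)$, we have found the exact set of return guarantees compatible with a variance bound. Full efficiency is impossible for every $c>0$, even when the residual covariance matrix can be estimated consistently. At $p=n$, the best guarantee common to all forecasts is $1/\sqrt2$ of the optimal return.

The results have three limitations. First, Theorem 2.1 concerns one covariance estimator used for all forecasts, and does not apply to procedures that adapt the matrix to $\mu$. Second, it relies on dense unknown loadings, so sparse loadings may allow more. Third, outside $\mathcal T$ we prove safety but no return guarantee. We have not studied the finite-sample choice of $\epsilon_n$.

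## A Proofs

### A.1 Spectral measures

Put $t=(x-1-c)/\kappa$, so that $x=x_+$ corresponds to $t=2$. For $0\le r<1$ and real $\rho$, write
$$
\phi_r=\frac{t+\kappa-r}{1-rt+r^2},\qquad
\pi_r=1+r\phi_r=\frac{1+\kappa r}{1-rt+r^2},
$$
$$
\chi_{r,\rho}=(1-r\rho)\phi_r-\rho=\frac{t+\kappa-r-\rho-\kappa r\rho}{1-rt+r^2}.
$$
The first formula agrees with (3.1). These functions of $x$ are smooth near $[0,x_+]$, where $\pi_r$ is positive and $\phi_r$ is increasing. Clearing denominators gives
$$
\pi_\zeta-\pi_r=\frac{\zeta-r}{1+\kappa\zeta}\,\pi_\zeta\,\chi_{r,\zeta},\qquad 0\le r,\zeta<1. \tag{A.1}
$$

The measures in the next lemma are known from spiked models; see Noiry (2021). The threshold $\rho=1$ is that of Baik, Ben Arous and Péché (2005). We include a proof in the form needed here.

**Lemma A.1.** *There is a weakly continuous family of probability measures $\nu_\rho$, $\rho\ge-1/\kappa$, with the following properties.*

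1. *Suppose $dS\sim\mathcal W_p(d,\Psi)$, possibly singular, where $p/d\to c$, $\|\Psi\|=O(1)$ and $\tau((\Psi-I)^2)\to0$. Let $e$ be a unit eigenvector of $\Psi$ whose eigenvalue tends to $1+\kappa\rho$. Then $e^Tg(S)e\to\int g\,d\nu_\rho$ in probability for every bounded continuous $g$.*
2. *If $\rho>1$, then $\nu_\rho$ has an atom above $x_+$. If $\rho\le1$, it is supported on $[0,x_+]$, and for $0\le r<1$,*
$$
\int\chi_{r,\rho}\,d\nu_\rho=0,\qquad\int\chi_{r,\rho}^2\,d\nu_\rho=\frac{1+\kappa\rho}{s^2}. \tag{A.2}
$$
3. *The measure $\nu_0$ is the Marchenko–Pastur law, and $d\nu_\rho=\pi_\rho\,d\nu_0$ for $0\le\rho<1$.*

**Proof.** In an eigenbasis of $\Psi$, write $S=GG^T/d$, where $G$ has independent rows. Let $g_1^T$ be the row corresponding to $e$, and let $G_-$ consist of the other rows. For nonreal $z$, the Schur complement formula gives
$$
e^T(zI-S)^{-1}e=\frac1{z\{1+d^{-1}g_1^T(G_-^TG_-/d-zI)^{-1}g_1\}}.
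$$
The spectral distribution of $\Psi$ tends to the point mass at one. By Silverstein (1995), the Stieltjes transform of $G_-^TG_-/d$ therefore tends to the solution $\underline m(z)$ of $z=-1/\underline m+c/(1+\underline m)$ that behaves as $-1/z$ at infinity. Since $g_1$ is Gaussian and independent of $G_-$, the display tends in probability to $1/[z\{1+(1+\kappa\rho)\underline m(z)\}]$.

Substitute $z=(1+\kappa\zeta)(1+\kappa/\zeta)$ with $0<|\zeta|<1$. Then $\underline m=-\zeta/(\zeta+\kappa)$, and the limit defines a probability measure by
$$
\int\frac{d\nu_\rho(x)}{z-x}=\frac{\zeta}{\kappa(1+\kappa\zeta)(1-\rho\zeta)}. \tag{A.3}
$$
This proves part 1 and weak continuity. Taking $\Psi=I$ identifies $\nu_0$.

The interval $z>x_+$ corresponds to $0<\zeta<1$. On it, (A.3) has a simple pole if $\rho>1$, and is real analytic if $\rho\le1$. This proves the claims about the support. For $\rho\le1$, (A.3) can be rewritten as
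$$
\int\pi_\zeta\,d\nu_\rho=\frac1{1-\rho\zeta},\qquad0\le\zeta<1. \tag{A.4}
$$
For $r>0$ this gives $\int\phi_r\,d\nu_\rho=\rho/(1-r\rho)$, which is the first equality in (A.2).

Next integrate (A.1) against $\nu_\rho$, divide by $\zeta-r$ and let $\zeta\to r$. We obtain
$$
\int(1+r\phi_r)(s^2\phi_r-r)\,d\nu_\rho=\frac{(1+\kappa r)\rho}{(1-r\rho)^2}.
$$
In terms of $\chi=\chi_{r,\rho}$, this reads $\int(1+r\chi)(s^2\chi+\rho-r)\,d\nu_\rho=(1+\kappa r)\rho$. The second equality in (A.2) follows. The case $r=0$ follows by continuity.

Finally, let $0\le\rho<1$ and $r\ne\rho$. Integrating (A.1) with $\zeta=\rho$ against $\nu_0$ gives $\int\pi_\rho\chi_{r,\rho}\,d\nu_0=0$. Hence $\int\pi_r\pi_\rho\,d\nu_0=1/(1-r\rho)$. By (A.4), the measures $\pi_\rho\,d\nu_0$ and $\nu_\rho$ have the same Stieltjes transform. □

In particular, (A.2) with $\rho=0$ says that $\phi_r$ has mean zero and variance $1/s^2$ under $\nu_0$.

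### A.2 Proof of Theorem 2.1

Let $B$ have independent standard normal entries, and let $v$ be independent of $B$ and uniform on the unit sphere. Given these, generate the contrasts with $\Sigma_{22}=I$ and $\Psi=I+\theta vv^T$. Denote the joint law by $P_\theta$, and the $q\times n$ and $p\times n$ data matrices by $X$ and $Y$. Put $d=n-q$, and let $S$ be the residual matrix of sums of squares and products, divided by $d$.

Part 1 of the next lemma is, in the absence of factors, due to Onatski, Moreira and Hallin (2013). Part 2 uses the Gaussian comparison familiar from rank-one spherical integrals; see Guionnet and Maïda (2005).

**Lemma A.2.** *Let $c<1$, $0<\rho<1$, $\theta=\kappa\rho$ and $\Pi=\pi_\rho(S)$.*

1. *Events determined by the data whose $P_0$-probability tends to zero also have $P_\theta$-probability tending to zero.*
2. *There is a sequence $K_n\to\infty$, with $K_n\le\log n$, such that $v^TAv-\tau(\Pi A)\to0$ in $P_\theta$-probability for every symmetric statistic $A$ with $\|A\|\le K_n^2$.*

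**Proof.** Given $X$, rotate the columns of $Y$ to obtain $(Y_1,Y_2)$, where
$$
Y_1=YX^T(XX^T)^{-1/2},\qquad S=Y_2Y_2^T/d.
$$
Given $v$, the $d$ columns of $Y_2$ are independent $\mathcal N_p(0,\Psi)$ vectors, independent of $(X,Y_1)$.

Integrate out $B$. Given $(X,v)$, the law of $Y_1$ depends on $\theta$ only through its independent component $Y_1^Tv\sim\mathcal N_q(0,XX^T+(1+\theta)I)$. Since $XX^T/n\to I$, replacing $\theta$ by zero in this component changes the joint law of $v$ and the data by $o(1)$ in total variation. We may therefore assume that $(X,Y_1)$ has its $P_0$-law and is independent of $(v,Y_2)$.

The likelihood ratio of the data then has second moment $E(1-\theta^2U)^{-d/2}$ under $P_0$. Here $U\sim\mathrm{Beta}(\frac12,\frac{p-1}2)$ is the squared inner product of two independent copies of $v$. Since $\theta<1$, we have $1-\theta^2U\ge(1-U)^{\theta^2}$. With $\mathrm B$ denoting the beta function, the second moment is at most
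$$
\frac{\mathrm B(\frac12,\frac{p-1-d\theta^2}2)}{\mathrm B(\frac12,\frac{p-1}2)}\to(1-\rho^2)^{-1/2}.
$$
The Cauchy–Schwarz inequality proves part 1. Consequently, under $P_\theta$ the spectral distribution of $S$ tends to $\nu_0$, and $\|S\|\to x_+$, in probability.

For part 2, note that
$$
\Pi^{-1}=\Big(1+\frac\theta c\Big)I-\frac{\theta}{c(1+\theta)}S.
$$
Define $\Pi_n$ by replacing $c$ with $p/d$ in this formula. On events of probability tending to one, the eigenvalues of $\Pi_n$ lie in a fixed compact subset of $(0,\infty)$, $\|\Pi_n-\Pi\|\to0$ and $\tau(\Pi_n)\to1$. We condition on data in these events.

The posterior density of $v$ on the sphere is proportional to $\exp(-p\,v^T\Pi_n^{-1}v/2)$. Let $g\sim\mathcal N_p(0,\Pi_n/p)$. Given $|g|^2=u$, the density of $g/|g|$ is proportional to $\exp(-up\,v^T\Pi_n^{-1}v/2)$. If $|u-1|\le\eta$, the two normalized densities differ by a factor of at most $e^{C\eta p}$. Thus, for $\|A\|\le1$ and $0<2\eta<\epsilon<1$,
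$$
P\{|v^TAv-\tau(\Pi A)|>\epsilon\mid\text{data}\}
\le e^{C\eta p}\,\frac{P\{|g^TAg-\tau(\Pi A)|>\epsilon-\eta\}}{P\{\,||g|^2-1|\le\eta\}}.
$$
The denominator tends to one. By Bernstein's inequality for Gaussian quadratic forms, the probability in the numerator is at most $2e^{-C'\epsilon^2p}$ for large $n$. Choosing $\eta$ small makes the bound tend to zero, uniformly in $A$.

The same conclusion then holds with $\epsilon$ replaced by some sequence $\epsilon_n'\to0$. Take $K_n=\min\{\log n,(\epsilon_n')^{-1/4}\}$. □

**Proof of Theorem 2.1.** If $c<1$, fix $0\le r<\rho<1$ and take $K_n$ from Lemma A.2. If $c\ge1$, take $K_n=\log n$. Let $\Omega=\delta^{-1}$, and obtain $F$ by truncating the eigenvalues of $\Omega$ at $K_n$.

Since $P(B\in\mathcal B)\to1$, conditioning on $(B,v)$ shows that (2.1) applies to $\mu=v$ and to $\mu=Be_1$, the first column of $B$. Under $P_0$ the same is true of (2.2). Also $\Sigma_{11}\ge I$ and $0\le\Omega-F\le\Omega^2/K_n$. Safety therefore gives
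$$
0\le Q-\mu^TF\mu\le W/K_n=o_p(Q). \tag{A.5}
$$

*Step 1: the mean eigenvalue.* Work under $P_0$ and take $\mu=v$, which is independent of $B$ and the data. Its projection on the columns of $B$ tends to zero, so (2.2) gives $Q\ge a-o_p(1)$. Given the data, $v^TFv$ has mean $\tau(F)$ and variance at most $2K_n^2/p$. By (A.5),
$$
\tau(F)\ge a-o_p(1). \tag{A.6}
$$

*Step 2: uncertainty about the loadings.* Still under $P_0$, take $\mu=Be_1$. Since
$$
B^T(a^{-1}I+b^{-1}BB^T)^{-1}B=\{b^{-1}I+(aB^TB)^{-1}\}^{-1}\to bI,
$$
we have $Q\ge b-o_p(1)$.

Given the data, $\mu=\bar\mu+\sqrt\eta\,g$. Here $\bar\mu$ is the posterior mean, $g\sim\mathcal N_p(0,I)$, and $\eta=[(I+XX^T)^{-1}]_{11}$, so that $p\eta\to c$ in probability. Let $A$ be a nonnegative definite statistic with $\|A\|\le K_n^2$. Then $g^TA\bar\mu=|A\bar\mu|Z$ for a standard normal $Z$, and $|A\bar\mu|^2\le K_n^2\,\bar\mu^TA\bar\mu$. Completing the square gives
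$$
\mu^TA\mu\ge\eta\,g^TAg-\eta K_n^2Z^2=p\eta\,\tau(A)+o_p(1).
$$
With $A=F$, this and (A.6) yield $Q\ge ca-o_p(1)$. With $A=F^2$, it yields
$$
W=|B^T\Omega\mu|^2+\mu^T\Omega^2\mu\ge Q^2+p\eta\,\tau(F^2)-o_p(1).
$$
Since $W\ge Q^2$, safety gives $Q\le1+o_p(1)$. It then gives $c\,\tau(F^2)\le Q(1-Q)+o_p(1)$. With $b'=\max\{b,ca,1/2\}$, we conclude that
$$
c\,\tau(F^2)\le b'(1-b')+o_p(1). \tag{A.7}
$$

Because $\tau(F)^2\le\tau(F^2)$, it follows that $ca^2\le b'(1-b')$. If $b'\ge c/(1+c)$, then $b'\ge\bar b$, and so $a^2\le T$. Otherwise $\bar b=c/(1+c)$ and $a<1/(1+c)=\sqrt T$. This proves the first inequality in (2.4), and completes the proof for $c\ge1$.

*Step 3: an omitted factor.* Let $c<1$. Then $b'\ge\bar b$. With $\omega=\sqrt{T-a^2}$, (A.6) and (A.7) give
$$
\tau(F)=O_p(1),\qquad\tau\big(\{F-\tau(F)I\}^2\big)\le\omega^2+o_p(1). \tag{A.8}
$$
By Lemma A.2, (A.6) and (A.8) also hold under $P_\theta$ with $\theta=\kappa\rho$. We work under this law and take $\mu=v$. Then
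$$
W\ge v^T\Omega^2v+\theta Q^2\ge v^TF^2v+\theta(v^TFv)^2 .
$$
Also $W\ge Q^2$, so $Q\le1+o_p(1)$. Safety, (A.5) and Lemma A.2 now imply
$$
\tau(\Pi F^2)+\theta\,\tau(\Pi F)^2\le\tau(\Pi F)+o_p(1).
$$
Put $m_1=\tau(\Pi F)$, and define $m_2\ge0$ by $(1+\theta)m_2^2=\tau(\Pi(F-m_1I)^2)$. Since $\tau(\Pi)\to1$, the last inequality becomes
$$
(1+\theta)(m_1^2+m_2^2)\le m_1+o_p(1). \tag{A.9}
$$

Evaluate (A.1) at $S$ with $\zeta=\rho$, multiply by $F$ and take traces. This gives
$$
\tau(F)=m_1-r\,\tau(\phi_r(S)F)-\frac{\rho-r}{1+\theta}\,\tau(\Pi\chi_{r,\rho}(S)F). \tag{A.10}
$$
By Lemma A.1 and the convergence of the spectrum of $S$,
$$
\tau(\phi_r(S))\to0,\quad\tau(\phi_r(S)^2)\to\frac1{s^2},\quad
\tau(\Pi\chi_{r,\rho}(S))\to0,\quad\tau(\Pi\chi_{r,\rho}(S)^2)\to\frac{1+\theta}{s^2}.
$$
At a cost of $o_p(1)$, we may thus replace $F$ by $F-\tau(F)I$ in the second term on the right of (A.10), and by $F-m_1I$ in the third.

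Apply the Cauchy–Schwarz inequality for the trace inner product to both terms. In the third, use the factors $\Pi^{1/2}\chi_{r,\rho}(S)$ and $\Pi^{1/2}(F-m_1I)$. This does not require $F$ to commute with $S$. We obtain
$$
a\le\frac{r\omega}s+m_1+\frac{\rho-r}s\,m_2+o_p(1).
$$
By (A.9), the point $(m_1,m_2)$ lies within $o_p(1)$ of the disc with center $(m_0,0)$ and radius $m_0=1/\{2(1+\theta)\}$. Maximizing over this disc gives
$$
a\le\frac{r\omega}s+\frac{1+\sqrt{1+(\rho-r)^2/s^2}}{2(1+\kappa\rho)}.
$$
This deterministic inequality holds for all $0\le r<\rho<1$. As $\rho\to\rho_r$, the square root tends to $(1+k_r^2)/(1-k_r^2)$, and the last term tends to $h(r)$. Taking the infimum over $r$ gives $a\le\Gamma(\omega)$. □

### A.3 Proof of Theorem 3.1

Call a function $f$ on $[0,\infty)$ *feasible for $(a,b)$* if it is positive, Lipschitz and constant on $[x_+,\infty)$, and satisfies
$$
\int f\,d\nu_0=a,\qquad\int f^2\,d\nu_0\le T, \tag{A.11}
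$$
$$
\int f^2\,d\nu_z+\kappa z\Big(\int f\,d\nu_z\Big)^2\le\int f\,d\nu_z\qquad\text{for all }z\in[-1/\kappa,1]. \tag{A.12}
$$

**Lemma A.3.** *Let $c<1$ and $0\le r<1$. Then $f_r$ is positive and satisfies (A.12). Under $\nu_0$ it has mean $a_r$ and standard deviation $\omega_r$, and*
$$
a_r=h(r)+\omega_rr/s. \tag{A.13}
$$

**Proof.** Write $k=k_r$ and $\rho=\rho_r$, and put
$$
D=1-r\rho,\quad J=1+\kappa\rho,\quad m=\frac1{J(1+k^2)},\quad\ell=r+sk,\quad u=s-rk .
$$
The mean and standard deviation follow from (A.2). Equation (A.13) follows from
$$
a_r-\frac{\omega_rr}s=m\Big\{1+\frac{k(\rho-r)}s\Big\}=m\,\frac{1+k^2}{1-k^2}=h(r).
$$

On $[0,x_+]$, the function $f_r=m(1-sk\chi_{r,\rho})$ is decreasing. We have $sk=(\rho-r)(1-k^2)/2$ and
$$
\chi_{r,\rho}(x_+)=\frac{(1-r)(1+\kappa)+(1-\rho)(1+\kappa r)}{(1-r)^2}\le\frac{(1+\kappa)(2-r-\rho)}{(1-r)^2}.
$$
Since $(\rho-r)(2-r-\rho)\le(1-r)^2$, it follows that $sk\chi_{r,\rho}(x_+)\le(1+\kappa)(1-k^2)/2<1$. Hence $f_r>0$.

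It remains to prove (A.12). Put $y=z-\rho$. By (A.2), the mean and variance of $f_r$ under $\nu_z$ are
$$
\frac{m(D-\ell y)}{1-rz}\qquad\text{and}\qquad\frac{(1+\kappa z)m^2k^2D^2}{(1-rz)^2}.
$$
Thus (A.12) is equivalent to $g(y)\le0$, where
$$
g(y)=(J+\kappa y)\{(D-\ell y)^2+k^2D^2\}-J(1+k^2)(D-\ell y)(D-ry).
$$
The definitions give
$$
\ell^2+u^2=1+k^2,\quad r(1+k^2)=\ell-ku,\quad\rho(1-k^2)=\ell+ku,\quad r\rho(1-k^2)=1-u^2 .
$$
The cubic $g$ has constant term zero and leading coefficient $\kappa\ell^2$. By these identities, its linear and quadratic coefficients are
$$
D\{(\kappa+r)(1+k^2)-\ell(1-k^2)J\}=D(\kappa u-k)(u-k\ell),
$$
$$
\ell(Jku-2\kappa D)=-\ell\{\kappa(1-\ell\rho)+u(\kappa u-k)\}.
$$
Therefore
$$
g=D(\kappa u-k)(u-k\ell)(z-\rho)-\ell(z-\rho)^2\{\kappa(1-\ell z)+u(\kappa u-k)\}. \tag{A.14}
$$

By (2.3), we have $\kappa u\ge k>0$, and either $\kappa u=k$ or $\rho=1$. Also $u-k\ell=(1-k^2)D/s>0$ and $0<\ell<\rho\le1$. For $z\le1$, the first product in (A.14) is thus nonpositive and the expression in braces is positive. Hence $g\le0$. □

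The function $f$ chosen in Section 3 is feasible. In case 1 this is immediate. In case 2, (A.13) gives
$$
a\le\Gamma(\omega)\le h(r)+\omega r/s=a_r.
$$
Multiplication by $a/a_r\le1$ preserves (A.12), and $\int f^2d\nu_0\le a^2+\omega_r^2\le T$. The rest of this subsection uses only feasibility.

**Lemma A.4.** *Let $f$ be feasible and put $F=f(S)$, where $dS\sim\mathcal W_p(d,\Psi)$, $p/d\to c$, and*
$$
\tau((\Psi-I)^2)\to0,\qquad\limsup\|\Psi\|\le1+\kappa. \tag{A.15}
$$
*Uniformly over unit vectors $\alpha$ in a nonrandom subspace of bounded dimension,*
$$
\alpha^TF\Psi F\alpha\le\alpha^TF\alpha+o_p(1).
$$
*If $\|\Psi-I\|\to0$, then also $\alpha^TF\alpha=a+o_p(1)$, with the same uniformity.*

**Proof.** We may take $\Psi=\operatorname{diag}(t_1,\dots,t_p)$. By symmetry under sign changes, $\bar F=E[F]$ and $E[F^2]$ are diagonal. Put $z_j=\min\{(t_j-1)/\kappa,1\}$. Applying Lemma A.1 along subsequences on which $t_j$ converges, we get, uniformly in $j$,
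$$
\bar F_{jj}=\int f\,d\nu_{z_j}+o(1),\qquad E[F^2]_{jj}=\int f^2\,d\nu_{z_j}+o(1).
$$
Hence (A.12) gives
$$
E[F^2]+\bar F(\Psi-I)\bar F-\bar F\le o(1)I. \tag{A.16}
$$

Write $S=GG^T/d$. A Lipschitz function acts on symmetric matrices as a Lipschitz map in the Frobenius norm. Apply this to $x\mapsto f(x^2)$ and $x\mapsto f(x^2)^2$, evaluated at $d^{-1/2}\begin{pmatrix}0&G\\G^T&0\end{pmatrix}$. The Gaussian Poincaré inequality shows that $\alpha_1^TF\alpha_2$ and $\alpha_1^TF^2\alpha_2$ have variance at most $C/d$ for all nonrandom unit vectors $\alpha_1,\alpha_2$. In particular,
$$
E|(\Psi-I)(F-\bar F)\alpha_1|^2\le\frac Cd\sum_j(t_j-1)^2\to0 .
$$
Up to $o_p(1)$, the bilinear forms of $F$ therefore agree with those of $\bar F$, and the bilinear forms of $F\Psi F$ agree with those of $E[F^2]+\bar F(\Psi-I)\bar F$. Apply this to an orthonormal basis of the subspace and use (A.16). The last claim follows because $\|\bar F-aI\|\to0$ when $\|\Psi-I\|\to0$. □

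**Proof of Theorem 3.1.** Condition on the first $n_0$ contrasts, and multiply the returns and $\mu$ by $\widetilde\Psi^{-1/2}$. The quantities in Definition 2.1 do not change. We may thus take $\widetilde\Psi=I$, provided that our bounds hold along arbitrary sequences of parameters. Since $\widehat L$ and $S$ are invariant under nonsingular transformations of the factors, we may also take $\Sigma_{22}=I$.

Put $d=n_1-q$ and $H=V_{22}/n_1=I+o_p(1)$. By Lemma A.2 of Ikeda and Kubokawa (2015), we have $dS\sim\mathcal W_p(d,\Psi)$ and
$$
\widehat L=\widehat B\widehat B^T,\qquad\widehat B=\widetilde B+U,\qquad\widetilde B=BH^{1/2},\qquad U=n_1^{-1/2}\Psi^{1/2}Z.
$$
Here $Z$ is a $p\times q$ standard normal matrix, and $S$, $H$ and $Z$ are independent.

*Step 1: the second line of (3.2) is safe.* Evaluating $S$ at a leading eigenvector of $\Psi$ gives $\|\Psi\|\le(1+o_p(1))\|S\|$. Also $\|U\|^2\le(c+o_p(1))\|\Psi\|$ and $\widetilde B\widetilde B^T\le2\widehat L+2UU^T$. Hence
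$$
\Sigma_{11}\le(2+o_p(1))\widehat L+(1+2c+o_p(1))\|S\|I .
$$
With probability tending to one, the second line of (3.2) therefore dominates $\Sigma_{11}$, which implies $W\le Q$.

*Step 2: reduction to (A.15).* If safety fails, then by Step 1 there are $\epsilon>0$ and a subsequence of parameters and forecasts along which
$$
P\{\Delta\le\epsilon_n,\ W>(1+\epsilon)Q\}
$$
is bounded away from zero. Along it, $\|\Psi\|$ is bounded, by the first inequality in Step 1. The Wishart moment formulas (Srivastava, 2005) then give
$$
\tau(S)=\tau(\Psi)+o_p(1),\qquad\tau(S^2)=\tau(\Psi^2)+c\,\tau(\Psi)^2+o_p(1).
$$
Since $P(\Delta\le\epsilon_n)$ is bounded away from zero, both $\tau(\Psi)$ and $\tau(\Psi^2)$ tend to one.

Suppose that $\|\Psi\|\to1+\kappa\rho$ with $\rho>1$ along a further subsequence. The atom in Lemma A.1 then forces $\|S\|$ to exceed $x_+$ by a fixed amount with probability tending to one, which is a contradiction. Thus (A.15) holds.

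*Step 3: expansions of $Q$ and $W$.* Assume (A.15). Let $F=f(S)$ and $\delta=F^{-1}+\beta\widehat L$, where $\beta>0$ and $\beta^{-1}$ is bounded. Define
$$
w=\delta^{-1}\mu,\qquad\lambda=\beta\widehat B^Tw,\qquad\alpha=\mu-\widetilde B\lambda,\qquad R=|\alpha|^2+|\lambda|^2 .
$$
The vector $\alpha$ is random, but it lies in the nonrandom space $\mathcal U$ spanned by $\mu$ and the columns of $B$. From $\mu=F^{-1}w+\widehat B\lambda$ we get the exact identities
$$
w=F(\alpha-U\lambda),\qquad Q=w^TF^{-1}w+\beta^{-1}|\lambda|^2,\qquad\widetilde B^Tw=\beta^{-1}\lambda-U^Tw .
$$

By (A.15) and the Marchenko–Pastur limit, $\tau(F\Psi)\to a$ and $\tau(F\Psi F\Psi)\to\int f^2d\nu_0$. Since $Z$ is independent of $F$,
$$
U^TFU=caI+o_p(1),\qquad U^TF\Psi FU=c\Big(\int f^2d\nu_0\Big)I+o_p(1).
$$
For the same reason, the restrictions of $U^TF$ and $U^TF\Psi F$ to $\mathcal U$ have norm $o_p(1)$. Using $W=w^T\Psi w+|H^{-1/2}\widetilde B^Tw|^2$, we obtain
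$$
\begin{aligned}
Q&=\alpha^TF\alpha+(ca+\beta^{-1})|\lambda|^2+o_p(R),\\
W&=\alpha^TF\Psi F\alpha+\Big\{c\int f^2d\nu_0+(ca+\beta^{-1})^2\Big\}|\lambda|^2+o_p(R).
\end{aligned} \tag{A.17}
$$
No condition on $B$ has been used.

*Step 4: safety.* For the first line of (3.2), we have $ca+\beta^{-1}\to\bar b$. By (A.11),
$$
c\int f^2d\nu_0+\bar b^2\le cT+\bar b^2=\bar b .
$$
Lemma A.4 and (A.17) give $W\le Q+o_p(R)$. Since $f$ is bounded away from zero, (A.17) also gives $R=O_p(Q)$. Thus $W\le(1+o_p(1))Q$, contradicting Step 2.

*Step 5: the guarantee.* On $\mathcal T$, the first line of (3.2) is used with probability tending to one. By (B3), we may assume that the transformed matrix satisfies $\|\Psi-I\|\to0$. Put $\lambda'=H^{1/2}\lambda$, so that $\mu=\alpha+B\lambda'$. Lemma A.4 and (A.17) give
$$
Q=(1+o_p(1))\{a\,\alpha^T\Psi^{-1}\alpha+\bar b\,|\lambda'|^2\}.
$$
The minimum of the expression in braces over all decompositions $\mu=\alpha+B\lambda'$ is $\mu^T(a^{-1}\Psi+\bar b^{-1}BB^T)^{-1}\mu$. Since $\bar b\ge b$, this proves (2.2). □

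### A.4 Proof of Proposition 2.1

We may take $|\lambda_0|=1$. Use the notation of Step 3 above, with $n_0=0$, $F=\widehat\Psi^{-1}$ and $\beta=\hat\beta$. Since $\|F-I\|=o_p(1)$ and $\|U\|=O_p(1)$, the expansions (A.17) hold with $f\equiv1$, without any independence assumption on $F$. They become
$$
Q=|\alpha|^2+(1+c)|\lambda|^2+o_p(R),\qquad
W=|\alpha|^2+\{c+(1+c)^2\}|\lambda|^2+o_p(R).
$$
We also have
$$
Q=\min_{l\in\mathbb R^q}\{(\mu-\widehat Bl)^TF(\mu-\widehat Bl)+\hat\beta^{-1}|l|^2\}.
$$
Taking $l=H^{-1/2}\lambda_0$ gives $Q\le1+c+o_p(1)$. Hence $\alpha=B(\lambda_0-H^{1/2}\lambda)$ is bounded in probability. Since $B^TB\ge pI/2$, it follows that $\lambda=\lambda_0+o_p(1)$. The upper bound on $Q$ then forces $|\alpha|=o_p(1)$. Thus $W/Q\to\{c+(1+c)^2\}/(1+c)$, as claimed.

It remains to check the plug-in estimators, for which we use the notation of Ikeda and Kubokawa (2015). On $\mathcal T_0$, their Theorem 3.1 gives the following facts in probability.

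- The estimators $\hat b_1$, $\hat b_2$ and $\hat b_{20}$ tend to one.
- The ratio $\hat a_2/p$ is bounded away from zero and infinity.
- The other estimated functionals are bounded.

Their formulas (2.15) and (2.16) show that the single weight tends to zero. By their (2.12)–(2.14), the double weights solve
$$
\begin{pmatrix}c+o_p(1)&O_p(1)\\O_p(1)&\hat a_2+O_p(1)\end{pmatrix}
\begin{pmatrix}\hat\gamma\\\hat\beta-1\end{pmatrix}
=\begin{pmatrix}\hat J_{10}-\hat J_{12}\\\hat J_{20}-\hat J_{22}\end{pmatrix}
=\begin{pmatrix}o_p(1)\\O_p(1)\end{pmatrix}.
$$
Therefore $\hat\gamma=o_p(1)$ and $\hat\beta=1+O_p(p^{-1})$.

Finally, $\|\widehat\Sigma_{11.2}\|=O_p(1)$ and $\|\Lambda(\widehat\Sigma_{11.2})-I\|=o_p(1)$. The moment bound in $\mathcal B$ gives $\|\Lambda(\widehat L)\|\le\max_j\widehat L_{jj}=o_p(p)$. Each plug-in estimator thus has the required form. □

### A.5 Proof of Theorem 4.1

For $c\ge1$, only the condition $a^2\le T$ matters. The largest value of $T$ is $(1+c)^{-2}$, attained whenever $b\le c/(1+c)$. This proves both claims for $c\ge1$.

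Let $c<1$. The largest value of $T$ is now $1/(4c)$, attained at $b=1/2$. If a function feasible for $(a,b)$ exists, then the proof of Theorem 3.1 and Theorem 2.1 together show that $(a,b)\in\mathcal F_c$. By Lemma A.3,
$$
a_r^2+\omega_r^2\le\frac1{4c}\quad\Longrightarrow\quad a^*(c)\ge a_r. \tag{A.18}
$$
In the other direction, $a^*(c)\le h(0)=a_0$ always holds.

If $c\le c_1$, then $k_0=\kappa$, $a_0=1/(1+c)$ and $\omega_0\le\kappa$. Hence $a_0^2+\omega_0^2\le1+c\le1/(4c)$, and $a^*(c)=a_0$.

Suppose that $c_1\le c<1$. Write $r=\cos\psi$ and $\xi=\cos(\psi/2)\in[1/\sqrt2,1)$. The inequality $\tan(\psi/4)\le\kappa s/(1+\kappa r)$ is equivalent to $\kappa(1+2\xi)\ge1$, so it holds for every $r$. Thus $k_r=\tan(\psi/4)$ and $\rho_r=1$, which gives
$$
a_r=\frac{1+3\xi-2\xi^3}{2(1+\kappa)},\qquad
\omega_r=\frac{(1-\xi^2)^{3/2}}{1+\kappa},\qquad
a_r^2+\omega_r^2=\frac{(1+\xi)^2(5-4\xi)}{4(1+\kappa)^2}.
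$$
The last numerator decreases from $7/2+2\sqrt2$ to $4$ as $\xi$ increases from $1/\sqrt2$ to $1$. For $c\le c_2$, (A.18) applies with $r=0$, which proves the second formula.

For $c_2\le c<1$, there is a unique $r$ with $a_r^2+\omega_r^2=1/(4c)$, and the corresponding $\xi$ solves the stated equation. By (A.18), $a^*(c)\ge a_r$. If some $(a,b)\in\mathcal F_c$ had $a>a_r$, then $\sqrt{T-a^2}\le\omega_r$. By (A.13), this would give $a\le\Gamma(\omega_r)\le a_r$, a contradiction. This proves the third formula.

We turn to $e^*(c)$ for $c<1$. If $e\ge1/2$ and $(e,e)\in\mathcal F_c$, then $e^2\le e(1-e)/c$, so $e\le1/(1+c)$. Equality would require $1/(1+c)\le\Gamma(0)=1/(1+\kappa)$, which is false. The set of such $e$ is closed, because $\Gamma$ is upper semicontinuous. Hence $e^*(c)<1/(1+c)$.

For the lower bound, let $e=1/(1+c+c^2)$. We have
$$
a_0=\frac1{1+c-(\kappa-k_0)^2}\ge e,\qquad \frac{\omega_0}{a_0}\le k_0\le\kappa.
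$$
The function $f=(e/a_0)f_0$ therefore satisfies (A.12), and
$$
\int f^2d\nu_0\le e^2(1+c)=\frac{e(1-e)}c\le T
$$
for $b=e$. It is feasible for $(e,e)$. Thus $e^*(c)\ge e=(1-c)/(1-c^3)>1-c$. □

## References

[1] Baik, J., Ben Arous, G., and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, **33**, 1643-1697.

[2] Bickel, P., and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.*, **36**, 2577-2604.

[3] Donoho, D.L., and Ghorbani, B. (2018). Optimal covariance estimation for condition number loss in the spiked model. arXiv:1810.07403.

[4] El Karoui, N. (2013). On the realized risk of high-dimensional Markowitz portfolios. *SIAM J. Financial Math.*, **4**, 737-783.

[5] Fan, J., Fan, Y., and Lv, J. (2008). High dimensional covariance matrix estimation using a factor model. *J. Econometrics*, **147**, 186-197.

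[6] Fan, J., Liao, Y., and Mincheva, M. (2011). High-dimensional covariance matrix estimation in approximate factor models. *Ann. Statist.*, **39**, 3320-3356.

[7] Geman, S. (1980). A limit theorem for the norm of random matrices. *Ann. Probab.*, **8**, 252-261.

[8] Goldberg, L.R., Papanicolaou, A., and Shkolnik, A. (2022). The dispersion bias. *SIAM J. Financial Math.*, **13**, 521-550.

[9] Guionnet, A., and Maïda, M. (2005). A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.*, **222**, 435-490.

[10] Gurdogan, H., and Shkolnik, A. (2024). The quadratic optimization bias of large covariance matrices. arXiv:2410.03053.

[11] Ikeda, Y., and Kubokawa, T. (2015). Linear shrinkage estimation of large covariance matrices with use of factor models. Discussion Paper CIRJE-F-958, University of Tokyo.

[12] Ledoit, O., and Wolf, M. (2017). Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. *Rev. Financial Studies*, **30**, 4349-4388.

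[13] Lee, J.-H., and Stefek, D. (2008). Do risk factors eat alphas? *J. Portfolio Management*, **34**(4).

[14] Menchero, J., Wang, J., and Orr, D.J. (2012). Improving risk forecasts for optimized portfolios. *Financial Analysts J.*, **68**(3), 40-50.

[15] Noiry, N. (2021). Spectral measures of spiked random matrices. *J. Theoret. Probab.*, **34**, 923-952.

[16] Onatski, A., Moreira, M.J., and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.*, **41**, 1204-1231.

[17] Pafka, S., and Kondor, I. (2003). Noisy covariance matrices and portfolio optimization II. *Physica A*, **319**, 487-494.

[18] Saxena, A., and Stubbs, R.A. (2013). The alpha alignment factor: a solution to the underestimation of risk for optimized active portfolios. *J. Risk*, **15**(3).

[19] Shepard, P. (2009). Second order risk. arXiv:0908.2455.

[20] Silverstein, J.W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Analysis*, **55**, 331-339.

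[21] Srivastava, M.S. (2005). Some tests concerning the covariance matrix in high dimensional data. *J. Japan Statist. Soc.*, **35**, 251-272.
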